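# Denoising from Weak Labeler Constraints by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the error of a classifier that is constrained to stay close to several *weak labelers*, noisy rules that each label part of the input space. Agrawal, Pukdee, Balcan and Ravikumar (2025) showed that such constraints denoise one another: the bound given by the triangle inequality improves by an explicit amount on every region where the labelers conflict. Their proof splits the error budget of each labeler across regions and then reassembles the pieces. In this work, we prove the same theorem, with the same hypotheses and constants, by counting mismatches at a single input and taking one expectation. We then show that the count extends to arbitrary weak labelers and that the coefficients in the theorem cannot be increased.

## 1 Introduction

Programmatic weak supervision replaces hand-labeled data with inexpensive rules that either vote for a label or abstain (Ratner et al., 2016). One way to learn from these rules is to turn a bound on the error of each rule into a constraint on the classifier. For a single rule, the triangle inequality then bounds the error of the classifier wherever the rule votes. The question is what is gained by imposing several constraints at once.

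Agrawal et al. (2025) answer this in their Theorem 4.5, the main quantitative denoising guarantee of that paper. When the labelers vote for different classes, a region on which exactly $n\ge 2$ of them vote reduces the bound by $2n-3$ times its relative mass. The only earlier proof we know is the one in their Appendix H. It treats the labelers one at a time and obtains $2n-3$ by collecting terms from several sums over subsets of labelers.

Our first contribution is a one-paragraph proof of this theorem (Section 3.1). We keep the observation of Agrawal et al. that a classifier can match at most one of several conflicting votes. The change is to apply it at a fixed input, to all labelers and to both the classifier and the target together. This removes the need to split and reassemble error budgets. Proving an inequality between indicators and then averaging is itself a classical technique (Galambos & Simonelli, 1996); see Appendix A.

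Our second contribution is to apply the same count to weak labelers with no restriction on their votes, and to exhibit cases of equality (Section 3.2). For completeness, we also give a condensed proof of the other theorem of Agrawal et al., which carries a guarantee beyond the covered region (Section 3.3). Neither of these is used in the main proof.

## 2 Weak Labeler Constraints

**Setup:** Let $(X,Y)$ be a random pair in $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,K\}$. Write $P_X$ for the law of $X$, $\Pr(A)$ for $\Pr(X\in A)$, and $f^*$ for the Bayes optimal classifier. All sets and functions are measurable. We are given weak labelers $g_1,\dots,g_k:\mathcal X\to\mathcal Y\cup\{\emptyset\}$. Labeler $j$ casts the *vote* $g_j(x)$ on its coverage set $S_j=\{x: g_j(x)\ne\emptyset\}$, which has positive probability. The coverage union $S=\bigcup_j S_j$ is partitioned by the *minterms*

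$$B_\sigma=\{x : \text{the labelers voting at } x \text{ are exactly those in }\sigma\},\qquad \emptyset\neq\sigma\subseteq\{1,\dots,k\}.$$

**Error bounds and constraints:** For a classifier $h:\mathcal X\to\mathcal Y$, let

$$\rho_{\rm clf}(g_j,h)=\Pr(h(X)\ne g_j(X)\mid X\in S_j),\qquad \mathrm{err}_S(h)=\Pr(h(X)\ne f^*(X)\mid X\in S).$$

An error bound $\eta_j$ defines the constraint set $\mathcal H_j=\{h:\rho_{\rm clf}(g_j,h)\le\eta_j\}$. We do not assume that $f^*$ satisfies the constraints.

## 3 Theoretical Analysis of the Constraints

All of our analysis on the coverage union uses one quantity, the number of mismatches that a classifier $f$ and the target $f^*$ together have with the votes at $x$:

$$D(x)=\sum_{j:\,x\in S_j}\Big(\mathbf 1[f(x)\ne g_j(x)]+\mathbf 1[f^*(x)\ne g_j(x)]\Big).\tag{1}$$

Outside $S$ the sum is empty and $D=0$.

### 3.1 Guarantee on the coverage union

**Theorem 3.1** (Agrawal et al., 2025, Theorem 4.5). *Suppose that each $g_j$ is constant on $S_j$ and that these $k$ constants are distinct. Then every $f\in\bigcap_j\mathcal H_j$ satisfies*

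$$\mathrm{err}_S(f)\le\sum_{j=1}^k\big(\eta_j+\rho_{\rm clf}(g_j,f^*)\big)\frac{\Pr(S_j)}{\Pr(S)}-\sum_{|\sigma|\ge2}(2|\sigma|-3)\frac{\Pr(B_\sigma)}{\Pr(S)}.\tag{2}$$

*Proof.* Let $x\in B_\sigma$. If $|\sigma|=1$, two different labels cannot both match the single vote, so

$$\mathbf 1[f(x)\ne f^*(x)]\le D(x).$$

If $|\sigma|\ge2$, each of $f(x)$ and $f^*(x)$ matches at most one of the $|\sigma|$ distinct votes, so $D(x)\ge2|\sigma|-2$ and

$$\mathbf 1[f(x)\ne f^*(x)]\le 1\le D(x)-(2|\sigma|-3).$$

Integrating these inequalities over $S$ gives

$$\mathrm{err}_S(f)\Pr(S)\le\mathbb E[D(X)]-\sum_{|\sigma|\ge2}(2|\sigma|-3)\Pr(B_\sigma).$$

By linearity, $\mathbb E[D(X)]=\sum_j\big(\rho_{\rm clf}(g_j,f)+\rho_{\rm clf}(g_j,f^*)\big)\Pr(S_j)$. Now use $\rho_{\rm clf}(g_j,f)\le\eta_j$ and divide by $\Pr(S)$. $\square$

The proof explains the coefficient. An input with $n$ conflicting votes uses up at least $2(n-1)$ mismatches and contributes at most one error. The difference is $2n-3$.

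**Comparison with the earlier proof.** The argument of Agrawal et al. (their equations 192–214) rests on the same two facts about labels, but applies them to probabilities of regions. It therefore needs three further stages:

1. Each labeler's budget is split into a conflict-free part and a conflicting part, once for $f$ and once for $f^*$, and substituted back (196–201).
2. Each conflicting part is expanded into minterms, the events are complemented, and a double sum over labelers and subsets is reordered (202–208).
3. Two more identities convert the remaining terms into minterm masses so that they can be collected (209–213).

In the proof above, one use of linearity of expectation replaces all three stages.

### 3.2 Guarantee for arbitrary weak labelers

In applications, several labelers may vote for the same class, and a labeler need not be constant. Call $y$ a *plurality label* at $x$ if no label receives more votes there. Let $m(x)$ be the number of votes at $x$ that differ from a fixed plurality label; this does not depend on which one is chosen. Let $T\subseteq S$ be the set of covered inputs with more than one plurality label.

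**Proposition 3.2.** *For arbitrary weak labelers, every $f\in\bigcap_j\mathcal H_j$ satisfies*

$$\mathrm{err}_S(f)\le\sum_{j=1}^k\big(\eta_j+\rho_{\rm clf}(g_j,f^*)\big)\frac{\Pr(S_j)}{\Pr(S)}-\frac{2\,\mathbb E[m(X)]-\Pr(T)}{\Pr(S)}.\tag{3}$$

*Moreover, for every $P_X$ and every choice of weak labelers, equality holds for some target $f^*$, some bounds $\eta_j$ and some $f\in\bigcap_j\mathcal H_j$.*

The proof is in Appendix B. Under the hypothesis of Theorem 3.1, we have $m=|\sigma|-1$ on $B_\sigma$ and $T=\bigcup_{|\sigma|\ge2}B_\sigma$, so equation 3 becomes equation 2. The equality case therefore shows that equation 2 becomes false if the coefficient $2|\sigma|-3$ is increased on any minterm of positive mass. We do not claim that the bound is attained for every prescribed choice of the $\eta_j$.

Proposition 3.2 also avoids the step, suggested by Agrawal et al., of merging labelers that vote for the same class. That step needs care when their coverage sets overlap (see Appendix B).

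### 3.3 Extending the guarantee to the entire input space

When the label distribution is smooth, an error bound with respect to $Y$ on a region gives a bound on all of $\mathcal X$. Fix a classifier $f$ and any region $R$ of positive probability. Let $y$ range over the labels with $a_y:=\Pr(f(X)=y)>0$, and put $b_y=\Pr(f(X)=y\mid X\in R)$. We take $b_y>0$, as is needed for the following quantities to be defined. Let $\mu_y$ be the law of $X$ given $f(X)=y$, and let $\nu_y$ be its law given $f(X)=y$ and $X\in R$. For a metric $d$ on $\mathcal X$, define

$$t_f(R)=\max_y\frac{|b_y-a_y|}{b_y},\qquad u_f(R)=\sum_y a_y\,W_d(\mu_y,\nu_y).$$

Here the Wasserstein distance $W_d(\mu,\nu)$ is the infimum of $\mathbb E[d(Z,Z')]$ over all couplings of $Z\sim\mu$ and $Z'\sim\nu$.

**Theorem 3.3** (Agrawal et al., 2025, Theorem 4.6). *If $x\mapsto\Pr(Y=y\mid X=x)$ is $L$-Lipschitz with respect to $d$ for every label $y$, then*

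$$\Pr(f(X)\ne Y)\le\big(1+t_f(R)\big)\Pr(f(X)\ne Y\mid X\in R)+L\,u_f(R).\tag{4}$$

The proof in Appendix C is their argument in condensed form, and we claim no new idea for it.

## 4 Conclusion

We showed that the denoising guarantee for conflicting weak labelers is the expectation of an inequality about the votes at one input. This gives a short proof, accounts for the coefficient $2|\sigma|-3$, and extends to labelers with arbitrary votes. Since the coefficients cannot be increased in general, a natural next step is to combine the count with information it ignores, such as the hypothesis class from which $f$ is chosen.

## A Additional Related Work

### A.1 Weak supervision with accuracy constraints

Balsubramani & Freund (2015) use accuracy bounds to restrict the possible labelings of unlabeled data, and predict against the worst of these. Arachie & Huang (2019) train a parametric model against such an adversary, and An & Dasgupta (2024) prove consistency and convergence rates for the game under log loss. Arachie & Huang (2021) control the quality of any feasible labeling through the pseudoinverse of the constraint matrix. Maia Polo et al. (2023) bound the performance of a given classifier through dual formulations of Fréchet bounds.

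### A.2 Pointwise inequalities

The method of indicators proves a linear inequality between probabilities by checking it at each outcome. It is the standard route to Bonferroni-type inequalities (Galambos & Simonelli, 1996), and our proof of Theorem 3.1 is an instance of it. Counting wrong votes at each input is also standard in the analysis of majority votes. For example, the binary bound of Masegosa et al. (2020) subtracts a term measuring disagreement among the voters. That bound concerns the majority vote itself, whereas equations 2 and 3 hold for every classifier that satisfies the constraints.

## B Guarantee for Arbitrary Weak Labelers

*Proof of Proposition 3.2.* Let $x\in S$. A plurality label mismatches exactly $m(x)$ votes, and any other label mismatches at least $m(x)+1$. Hence $D(x)\ge2m(x)$. If $f(x)\ne f^*(x)$ and $x\notin T$, then at least one of these two labels is not a plurality label, so $D(x)\ge2m(x)+1$. In all cases,

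$$\mathbf 1[f(x)\ne f^*(x)]\le D(x)-2m(x)+\mathbf 1[x\in T].\tag{5}$$

The right side vanishes outside $S$. Integrating over $S$, bounding $\mathbb E[D(X)]$ as in the proof of Theorem 3.1, and dividing by $\Pr(S)$ gives equation 3.

For equality, let $f(x)$ be the smallest plurality label at $x$ and $f^*(x)$ the largest. Put $Y=f^*(X)$, so that $f^*$ is Bayes optimal, and set $\eta_j=\rho_{\rm clf}(g_j,f)$. Then $D=2m$, and within $S$ the two classifiers differ exactly on $T$. Thus equation 5 and all the constraints on $f$ hold with equality, and so does equation 3. $\square$

**Merging labelers.** In a remark after their Theorem 4.5, Agrawal et al. suggest replacing two labelers of the same class by one labeler on $S_1\cup S_2$, for example with the bound

$$\eta=\frac{\eta_1\Pr(S_1)+\eta_2\Pr(S_2)}{\Pr(S_1)+\Pr(S_2)}.$$

This choice is valid for disjoint coverage sets but can fail when they overlap. Let $X$ be uniform on $[0,3]$, and let the labelers vote $1$ on $S_1=[0,2]$ and $S_2=[1,3]$. Let $f^*\equiv1$, and let $f$ equal $1$ on $[1,2]$ and $2$ elsewhere. Then $f$ satisfies both constraints with $\eta_1=\eta_2=1/2$, so the merged guarantee would be $1/2$. In fact $\mathrm{err}_S(f)=2/3$, which is exactly the value given by equation 3. By the union bound, the merged constraint is valid if the denominator is replaced by $\Pr(S_1\cup S_2)$. Their theorem itself is unaffected.

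## C Guarantee Outside the Covered Region

*Proof of Theorem 3.3.* The function $\ell_y(x)=\Pr(Y\ne y\mid X=x)$ is nonnegative and satisfies $\ell_y(x)\le\ell_y(x')+L\,d(x,x')$. Averaging over a coupling of $\mu_y$ and $\nu_y$, and taking the infimum over couplings, gives

$$\mathbb E_{\mu_y}[\ell_y]\le\mathbb E_{\nu_y}[\ell_y]+L\,W_d(\mu_y,\nu_y).$$

Multiply by $a_y$, use $a_y\le(1+t_f(R))\,b_y$ in the first term on the right, and sum over $y$. This is equation 4, because

$$\sum_y a_y\,\mathbb E_{\mu_y}[\ell_y]=\Pr(f(X)\ne Y),\qquad \sum_y b_y\,\mathbb E_{\nu_y}[\ell_y]=\Pr(f(X)\ne Y\mid X\in R).\qquad\square$$
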